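# Lower Bounds for the Logarithmic-Barrier Path to Nash Equilibrium in Behavioral Strategies through Zero-Sum Games with Perfect Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Cao and Dang characterized Nash equilibrium in behavioral strategies (NashEBS) through an extra strategy profile, and derived from this characterization a logarithmic-barrier path-following method. This paper shows that their path can be intractable in games that backward induction solves in linear time: two-player zero-sum games with perfect information, binary choices, and no chance moves. We consider the uniform starting point, and a perturbation vector that is zero or sufficiently small for the game. First, there are such games with $N$ histories and payoffs of $O(\log N)$ bits in which the homotopy parameter reverses direction $2^{\Omega(N/\log N)}$ times before it reaches an inverse-polynomial level. Second, it is PSPACE-hard to decide whether the equilibrium at the end of the path plays a given first move with probability at least $0.9$ or at most $0.1$. Both results follow from a simulation of piecewise-linear circuits in the part of the game tree that lies off the equilibrium path.

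**Keywords:** Extensive-Form Game, Nash Equilibrium in Behavioral Strategies, Differentiable Path-Following Method, Computational Complexity

## 1 Introduction

A player's expected payoff is not concave in his behavioral strategy, so optimality at each information set does not guarantee a NashEBS. Cao and Dang [3] overcame this obstacle with an extra behavioral strategy profile, which records how each player would continue after a deviation. Their characterization is a polynomial system with linearly many variables, and adding logarithmic-barrier terms to it produces a path that leads to a NashEBS. This path was the faster of the two they tested, and it typically required a few hundred iterations on random games. It is natural to ask whether the method admits a worst-case guarantee, at least on games that are easy to solve.

Lower bounds for other path-following methods are known. Savani and von Stengel [11] constructed bimatrix games with exponentially long Lemke–Howson paths. The closest work to ours is that of Goldberg, Papadimitriou and Savani [7]. They proved that the equilibria selected by the linear tracing procedure, the Lemke–Howson method, and related homotopies are PSPACE-complete to compute, and that the tracing parameter can reverse exponentially often. Their games are general-sum games, a class in which finding any equilibrium is already PPAD-hard. For linear programming, Adler, Papadimitriou and Rubinstein [1] and Fearnley and Savani [6] proved PSPACE-hardness results for simplex paths. Allamigeon et al. [2] constructed central paths of exponential curvature, using coefficients of exponential bit length. Barrier paths for extensive-form games continue to be developed [9], but we know of no comparable lower bound for zero-sum games with perfect information.

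This paper proves such bounds for the path of [3], started from the uniform profile with a zero or sufficiently small perturbation. Theorem 1 gives exponentially many reversals with small payoffs. Theorem 2 shows that the first move of the selected equilibrium is PSPACE-hard to predict, by any algorithm.

The mechanism comes from two features of the characterization. First, payoffs are weighted by the probability of reaching a history, so rarely reached histories are played almost at random. Second, each player evaluates his own future moves with the extra profile, which is almost optimal. Both players can therefore be optimistic about the same subtree of a zero-sum game. Reach probabilities carry information down the tree, these optimistic values carry information up, and the resulting feedback can be programmed.

Simulating arithmetic gates by games goes back to Daskalakis, Goldberg and Papadimitriou [4], although here no gate can be read twice, because the game is a tree. The backtracking that we exploit is familiar from the mountain-climbing problem [8].

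Section 2 recalls the path and derives a local estimate. Section 3 simulates circuits by games. Section 4 presents the example with exponentially many reversals, Section 5 proves the hardness result, and Section 6 concludes.

## 2 Extensive-Form Games and the Logarithmic-Barrier Path

We call a finite game **elementary** if it is a two-player zero-sum game with perfect information, no chance moves, and two actions at each nonterminal history. We specify *nominal* payoffs. The actual payoffs are the nominal ones multiplied by a constant $\gamma\in(0,1/16]$. A subgame and its root are denoted by the same symbol.

Let player $i$ move at history $h$, with actions $a$ and $a'$. The method in Section 7.1 of [3] uses a profile $\beta$, an extra profile $\tilde\beta$, beliefs $\mu$, a parameter $t\in(0,1]$, and the profile
$$\varpi(a)=\bigl(1-t^2(1-t^2)(\eta^0(a)+\eta^0(a'))\bigr)\beta(a)+t^2(1-t^2)\eta^0(a).$$
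Here $\eta^0$ is any positive vector with $\eta^0(a)+\eta^0(a')<1$. Let $\hat u(a)$ be the actual expected payoff of player $i$ from $ha$ when he follows $\tilde\beta$ and his opponent follows $\varpi$. Let $\omega(h|\varpi)$ be the product of the entries of $\varpi$ along $h$. When both starting profiles are uniform, the equations of [3] at $h$ are
$$
\begin{aligned}
&(1-t)\beta(a)\beta(a')\,\omega(h|\varpi)\,(\hat u(a)-\hat u(a'))+\tfrac t2(\beta(a')-\beta(a))=0,\\
&(1-t)\tilde\beta(a)\tilde\beta(a')\,\mu(h)\,(\hat u(a)-\hat u(a'))+\tfrac t2(\tilde\beta(a')-\tilde\beta(a))=0,\\
&\beta(a)+\beta(a')-1=0,\qquad \tilde\beta(a)+\tilde\beta(a')-1=0,\qquad \mu(h)-1=0.
\end{aligned}\tag{1}
$$
One further equation only determines a slack variable. To obtain smoothness, the right-hand sides are replaced by the entries of $t(1-t)\alpha$ for a small vector $\alpha$.

**Definition 1 (Barrier Path).** A barrier path is a continuous curve of solutions of this perturbed system, with $t\in(0,1]$, that starts at $t=1$ and along which $t\to0$.

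Cao and Dang obtain a smooth barrier path for generic small $\alpha$. Our results hold for every barrier path, smooth or not, and for every $\eta^0$. Table 1 lists the notation, with all profiles normalized to sum to one at each history.

**Table 1: Notation**

| Notation | Meaning |
|---|---|
| $\pi$ | The normalized profile $\varpi$ |
| $\omega(h)$ | Probability of reaching $h$ under $\pi$ |
| $\tau=t/(2\gamma(1-t))$ | Barrier weight in nominal units |
| $z(h)=\tau/\omega(h)$ | Temperature of $h$ |
| $\tilde u^i(h)$ | Nominal payoff of player $i$ from $h$ when he plays $\tilde\beta$ against $\pi$ |
| $u^i(h)$ | Value of $h$ to player $i$: his nominal best-response payoff against $\pi$ |
| $x_+$ | $\max\{x,0\}$ |

Define $\psi:\mathbb R\to(0,1)$ by
$$d=\frac1{1-\psi(d)}-\frac1{\psi(d)}.$$
The function $\psi$ is increasing, $\frac18$-Lipschitz, and concave on $[0,\infty)$, and $\psi(-d)=1-\psi(d)$. The product $d\,\psi(-d)$ increases from $0$ to $1$ on $[0,\infty)$. Moreover,
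$$\psi(0)=\tfrac12,\qquad\psi'(0)=\tfrac18,\qquad\psi(\tfrac32)=\tfrac23,\qquad\psi'(\tfrac32)=\tfrac4{45}.$$

**Lemma 1.** *Fix an elementary game and $\theta\in(0,0.01)$, and let $\|\alpha\|$ be sufficiently small. At every point of a barrier path with $t<1$, and at every history $h$ of player $i$, the difference $\Delta=\tilde u^i(ha)-\tilde u^i(ha')$ satisfies*
$$\bigl|\pi(a)-\psi(\Delta/z(h))\bigr|\le\tfrac\theta4\,\psi(\Delta/z(h))+2t^2,\tag{2}$$
*and*
$$\tilde u^i(h)\ge\max\{\tilde u^i(ha),\tilde u^i(ha')\}-2\tau.\tag{3}$$
*Consequently, $0\le u^i-\tilde u^i\le 2m\tau$ throughout a subgame of height $m$.*

**Proof.** For small $\alpha$, no solution has a zero entry in $\beta$ or $\tilde\beta$, so these entries remain positive along the path. Let $s=\beta(a)+\beta(a')$ and $o=\beta(a)/\beta(a')$. The first perturbed equation becomes
$$d=(1+e)o-(1-e)/o+2e,$$
where $e=O(\|\alpha\|)$ and $d=2s(1-t)\omega(h|\varpi)(\hat u(a)-\hat u(a'))/t$. Implied constants in this proof depend only on the game.

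Normalization changes each probability by $O(t\|\alpha\|)$. Hence $d=s\Delta/z(h)+O(\|\alpha\|)$. Solving for $o$ gives
$$\ln o=\operatorname{arsinh}\frac{d-2e}{2\sqrt{1-e^2}}-\operatorname{artanh}e=\operatorname{arsinh}\frac{\Delta}{2z(h)}+O(\|\alpha\|),$$
uniformly in $\Delta/z(h)$. The log-odds of $\psi(x)$ equal $\operatorname{arsinh}(x/2)$, so
$$\beta(a)/s=(1+O(\|\alpha\|))\,\psi(\Delta/z(h)).$$
Since $|\pi(a)-\beta(a)/s|\le2t^2$, we obtain (2).

The same argument shows that the normalized $\tilde\beta(a)$ is at most $2\psi(\Delta/\tau)$. The loss from choosing the worse action is thus at most $2|\Delta|\psi(-|\Delta|/\tau)\le2\tau$. This is (3), and the last assertion follows by backward induction. ∎

Where $\omega$ is small, the difference between $\tilde u$ and $u$ is negligible relative to the temperature. This motivates the following definition.

**Definition 2 ($\theta$-State).** A $\theta$-state of an elementary game consists of a totally mixed profile $\pi$ and positive temperatures $z$ such that, at each history $h$ of each player $i$,
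$$z(ha)=\frac{z(h)}{\pi(a)},\qquad\left|\pi(a)-\psi\!\left(\frac{u^i(ha)-u^i(ha')}{z(h)}\right)\right|\le\theta .$$

This property is preserved by restricting to a subgame, exchanging the players, or multiplying payoffs and temperatures by a common positive factor. It is also preserved by a *shift*, which adds a constant to one player's payoffs and subtracts it from the other's.

## 3 A Simulation of Piecewise-Linear Circuits by Games

**Definition 3 (Circuit).** A circuit is a finite binary tree. Each vertex $g$, called a gate, has a weight $E_g$ and a pair of real variables $(p_g,q_g)$, called its signal. There are four kinds of gates.

- A *constant leaf* has a parameter $c$, an integer weight in $[0,12]$, and the equation $q=c$.
- A *hinge leaf* has parameters $b$ and $\lambda\in[0,1)$, weight $10$, and the equation $q=\lambda(b-p)_+$.
- A gate $A\oplus B$ has weight $E_A+E_B$ and the equations $p_A=p$, $p_B=p$, $q=q_A+q_B$.
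- A gate $A\otimes B$ has weight $E_A+E_B$ and the equations
$$p_A=p-q_A,\qquad p_B=p+q_A,\qquad q=q_B+\kappa q_A,\qquad\text{where }\kappa=\tfrac12(E_A-E_B).$$

All parameters are rational. The root is denoted by $\mathrm{out}$. A *$\delta$-solution* satisfies every equation to within $\delta$.

Fix a circuit, a number $\delta\le1/4$, and an integer $L\ge1/\delta$ that bounds all $|b|$ and $|c|$. Let $E=E_{\rm out}$, let $d_0$ be the depth, and let $k_0$ be the largest number of $\otimes$ gates on a branch. Put
$$W=3^{d_0+1}(E+2)^{k_0}L,\qquad\varepsilon=2^{-\lceil C\log_2W\rceil},\qquad\theta=\varepsilon^2,$$
where $C$ is a sufficiently large absolute constant. We shall represent $p$ by a small change of temperature and $q$ by a small change of value.

**Lemma 2.** *There are elementary games with $O(\log(1/\theta))$ histories that have the following properties in every $\theta$-state with root temperature $z\ge3/4$.*

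*(i) Given $U,V$ with $0\le U+V\le14$, there is a game, called a corridor, in which only player 1 moves and the values are $u^1=U$ and $u^2=V+O(\theta)$.*

*(ii) Given $\lambda\in[0,1)$, there is a game with values $u^1=0$ and*
$$u^2=10+2\lambda(1-z)_++O\bigl((1-z)_+^2+\theta\bigr).$$

*The implied constants are absolute.*

**Proof.** (i) Player 1 repeatedly chooses whether to stop or continue. He receives $-V$ if he ever stops, and $U$ otherwise. Thus $u^1=U$, and
$$u^2=V-(U+V)\Pr\nolimits_\pi[\text{he never stops}].$$
All temperatures are at least $3/4$, so each continuation probability is at most $\psi(19)+\theta<0.97$. A length of $O(\log(1/\theta))$ suffices.

(ii) Put $m=30\lambda/(2+\lambda)\in[0,10)$. Player 2 chooses between a history $h$ and a corridor with $(U,V)=(0,10)$. At $h$, player 1 chooses between corridors with $(U,V)=(0,10+m/3)$ and $(U,V)=(-3,10-2m/3)$. Clearly $u^1=0$ at the root.

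If $h$ is chosen with probability $x$, then
$$u^2(h)=10+m\bigl(\psi(3x/z)-\tfrac23\bigr)+O(\theta).$$
Hence $x$ is within $O(\theta)$ of its image under the map
$$x\mapsto\psi\Bigl(\frac mz\bigl(\psi(3x/z)-\tfrac23\bigr)\Bigr).$$
This map has Lipschitz constant at most $3m/(64z^2)\le5/6$. It therefore has a unique fixed point $x(z)$, smooth in $(z,m)$, and $x=x(z)+O(\theta)$. At the root,
$$u^2=10+F(z)_++O(\theta),\qquad F(z)=m\bigl(\psi(3x(z)/z)-\tfrac23\bigr).$$

For $z\ge1$ the map preserves $[0,1/2]$, so $F(z)\le0$. For $z\le1$ it preserves $[1/2,1]$, so $F(z)\ge0$. At $z=1$ we have $x=1/2$ and $F=0$, and differentiation gives
$$x'=F'/8,\qquad F'=\tfrac{4m}{45}\bigl(3x'-\tfrac32\bigr).$$
Thus $F'(1)=-4m/(30-m)=-2\lambda$, and Taylor's theorem finishes the proof. ∎

**Lemma 3.** *One can construct in polynomial time an elementary game $M$, with $O(\log W)$ histories per gate, that has the following property. Each gate $g$ of depth $j$ has a history $h_g$ and an integer $o_g$ with $|o_g|\le W^2$, where $h_{\rm out}$ is the root and $o_{\rm out}=0$. Define $p_g$ by*
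$$z(h_g)=2^jz_g,\qquad z_g=1+\varepsilon(o_g+p_g).$$
*In every $\theta$-state with $p_g\ge-L$ for all $g$:*

*(i) $u^1(M)=-1$;*

*(ii) if $p_g\le L$ for at least one gate, then the numbers $p_g$ extend to a $\delta$-solution.*

**Proof.** Define bounds $Q_g$ from the leaves upward. Put $Q=3L$ at a leaf, $Q=Q_A+Q_B+1$ at $A\oplus B$, and $Q=Q_B+(E+1)Q_A$ at $A\otimes B$. Then $Q_g\le W$.

Define the $o_g$ from the root downward. A gate $A\oplus B$ passes its number $o$ to both children. A gate $A\otimes B$ sets $o_A=o+Q_A$ and $o_B=o-Q_A$. Then $|o_g|\le W^2$, and the hypothesis gives $z_g\ge0.9$.

Call a quantity *negligible* if it is at most $W^{O(1)}\varepsilon$ in absolute value, with an exponent independent of $C$. For large $C$, negligible quantities are smaller than $\delta$.

For each gate we build a game, in units in which its root temperature is $z_g$. One of its players is called *idle* and the other the *carrier*. They have reference values $U_g$ and $V_g$, respectively, with $U_g+V_g-E_g$ negligible. We define $q_g$ by writing the carrier's value as $V_g+2\varepsilon q_g$. We prove by induction that the idle player's value is exactly $U_g$ and that $|q_g|\le Q_g$.

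**Case (1): a constant leaf.** Take the corridor with values $(0,E_g)$, with player 1 idle. Put $U_g=0$ and $V_g=E_g-2\varepsilon c$. Then $q_g-c$ is negligible.

**Case (2): a hinge leaf.** Multiply the game of Lemma 2(ii) by $s=1+\varepsilon(o_g+b)$, with player 1 idle. Put $U_g=0$ and $V_g=10s$. Since $z_g/s=1+\varepsilon(p_g-b)/s$, the difference $q_g-\lambda(b-p_g)_+$ is negligible. In particular, $|q_g|\le3L$.

**Case (3): a gate with children $A$ and $B$.** Exchange the players in one child if necessary, so that one player, the mover, is idle in $B$ and is

- idle in $A$, for a gate $\oplus$;
- the carrier in $A$, for a gate $\otimes$.

Shift the children so that the mover's reference value in $B$ equals his reference value in $A$ for $\oplus$, and exceeds it by $2\varepsilon Q_A$ for $\otimes$. Double both games and let the mover choose between them. He is the idle player of the new game.

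Before doubling, the mover's value in $A$ minus his value in $B$ is
$$\Delta=0\quad\text{for }\oplus,\qquad\qquad\Delta=2\varepsilon(q_A-Q_A)\le0\quad\text{for }\otimes.$$
His value in the new game is therefore exactly $U_g:=2U_B$. If he chooses $A$ with probability $x$, then
$$2x-1=\frac{\Delta}{2z_g}+O(W^2\varepsilon^2),\qquad z_A=\frac{z_g}{2x},\qquad z_B=\frac{z_g}{2(1-x)}.\tag{4}$$

Let $v_A$ and $v_B$ be the other player's values before doubling. By induction, $v_A-v_B-(E_A-E_B)$ is negligible. Her value in the new game is
$$v_A+v_B+(2x-1)(v_A-v_B).$$
For $\oplus$, put $V_g=V_A+V_B$. Then $q_g-q_A-q_B$ is negligible. For $\otimes$, put $V_g=U_A+V_B-2\varepsilon\kappa Q_A$. Then, up to a negligible error,
$$q_g=q_B+\kappa\Bigl(Q_A+\frac{q_A-Q_A}{z_g}\Bigr).\tag{5}$$
The bracket has absolute value at most $2Q_A$, and $|\kappa|\le E/2$. In both cases $|q_g|\le Q_g$. Each gate contributes $O(W^2\varepsilon)$ to $U_g+V_g-E_g$, and there are at most $W$ gates, so this difference remains negligible. This completes the induction.

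Let $M$ be the game of the output gate, with player 1 idle, shifted so that $U_{\rm out}=-1$. This gives (i).

By (4), the numbers $z_g$ at adjacent gates have ratio $1+O(W\varepsilon)$. If some $p_g\le L$, then every $z_g-1$ is negligible. Equations (4) and (5) then give the remaining gate equations with negligible errors, which proves (ii). ∎

**Remark 1.** Suppose that the output gate is $A\otimes B$, where $B$ is a constant leaf. Player 2's value in $B$ enters the proof only through $q_B$ and $q_{\rm out}$. We may therefore replace the corridor of $B$ by any tree in which only player 1 moves and his largest payoff is the same. Assertions (i) and (ii) remain valid, with $q_B$ and $q_{\rm out}$ defined by their gate equations. We allow such a replacement below, provided the height of $M$ stays at most $1/\theta$.

We next place $M$ where a barrier path must operate it. Call the circuit **safe** if every $\delta$-solution with $p_{\rm out}\ge-1$ has $p_g>-L$ for all $g$.

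Let $N_M$ be the height of $M$, and let $D$ be the least integer with $N_M2^{2-D}\le\theta$. Then $D=O(\log(1/\theta))$, so $D\theta<10^{-3}$. Let $X$ be the game in which player 1 moves at consecutive histories $h_0,\ldots,h_D$. At each of them he may exit with payoff $0$. If he never exits, $M$ is played.

Let $\Gamma$ be an elementary game that equals $X$ or has $X$ as a subgame. Let $\Pi\ge2^{d_0}$ bound its absolute nominal payoffs, and let $\gamma$ be the largest power of two not exceeding $\theta^2/(16\Pi)$. The actual payoffs then lie in $[-1,1]$. Take $\alpha$ as in Lemma 1. A **late interval** of a barrier path is an interval that starts at $t=\theta/4$ and on which $t\le\theta/4$.

**Lemma 4.** *Suppose that the circuit is safe. At the start of a late interval, $p_g>L$ for all $g$. Throughout the interval:*

*(i) $2^{-D-2}\le\omega(h_D)/\omega(h_0)\le2^{1-D}$;*

*(ii) $(\pi,z)$ is a $\theta$-state of $M$ with all $p_g>-L$, so Lemma 3 applies;*

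*(iii) $p_{\rm out}\ge-\delta$, and if $p_{\rm out}\le L$ or $z(h_D)\le\varepsilon L$, then $|p_{\rm out}-z(h_D)/\varepsilon|\le\delta$.*

**Proof.** Whenever $\omega(h_D)\le2^{1-D}$, we have $2N_M\tau\le\theta z(h)$ at $h_D$ and throughout $M$. Lemma 1 then shows that $(\pi,z)$ is a $\theta$-state of $M$.

Call a point *good* if $u^1(M)\le0$ and all $p_g\ge-L$. At the start, $\tau\ge2\Pi/\theta$. Hence all $p_g>L$, and by (2) every action probability is within $\theta$ of $1/2$. It follows that $\omega(h_D)\le2^{1-D}$, and Lemma 3 shows that the starting point is good.

Consider any good point. We have $u^1(h_j)=0$, and (3) gives $-2\tau\le\tilde u^1(h_j)\le0$. For $j<D$, the continuation probability at $h_j$ therefore lies in
$$\bigl[\tfrac12-\tfrac14\omega(h_j)-\theta,\ \tfrac12+\theta\bigr].$$
Thus $\omega(h_j)\le1.01\cdot2^{-j}\omega(h_0)$. Since $\prod_{j<D}(1-0.505\cdot2^{-j}-2\theta)>1/4$, we obtain (i). Lemma 3 now gives $u^1(M)=-1$.

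Write $z=z(h_D)$ and $x=-\tilde u^1(M)\in[1,1+\theta z]$. If $z\ge1$, then $z(M)\ge3/2$, and (iii) is immediate. Suppose that $z<1$, and put $b=\psi(-x/z)$. Then
$$b\le\min\{\tfrac12,z\},\qquad\frac zb=x+\frac z{1-b}\le4.$$
In particular, $b\ge\tau/4\ge t/(8\gamma)$, so $2t^2/b\le\theta/4$. By (2), $M$ is chosen with probability $(1+O(\theta))b$. Therefore
$$\varepsilon p_{\rm out}=z(M)-1=\frac z{1-b}+O(\theta).$$
This gives $p_{\rm out}\ge-\delta$. Under either condition in (iii), we have $z=O(\varepsilon L)$, and so $p_{\rm out}=z/\varepsilon+O(\varepsilon L^2)$. This proves (iii).

Finally, if some $p_g$ were equal to $-L$, Lemma 3(ii) would give a $\delta$-solution that contradicts safety. Hence all the inequalities defining a good point are strict. The good points form a nonempty open and closed subset of the interval, so every point is good. ∎

We end this section with a useful family of circuits. Let $f$ be continuous, piecewise linear, and constant near $+\infty$, and write
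$$f(p)=c_0+\sum_jc_j(b_j-p)_+.$$
For the $j$th term, take a hinge leaf $A$ with $b=b_j$ and $\lambda=|c_j|/(1+|c_j|)$. Take a constant leaf $B$ with $c=0$, of weight $8$ if $c_j\ge0$ and weight $12$ otherwise. The gate $A\otimes B$ has $\kappa=\pm1$ and satisfies $(b_j-p)_+=(1-\lambda)(b_j-p_A)_+$. Its signal therefore satisfies $q=c_j(b_j-p)_+$.

Pad this circuit to weight $22$ by adding a zero leaf with $\oplus$. Then add all the terms, together with a constant leaf $c_0$ of weight $0$. We denote the result by $[f]$. It has three properties.

- In a $\delta$-solution, $q=f(p)$ up to $\delta$ times a polynomial in the number of terms and the $|c_j|$.
- A lower bound on $p$ gives a lower bound on all its $p_g$, polynomial in that bound and the data.
- Its weight depends only on the number of terms. Terms with $c_j=0$ are allowed.

## 4 An Example with Exponentially Many Reversals

Let $\varphi$ be the continuous function with $\varphi(\sigma)=-\sigma$ for $|\sigma|\le1$ and $\varphi(\sigma)=\sigma$ for $|\sigma|\ge2$, linear on the two remaining intervals. We call it the **relay**. It satisfies
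$$\varphi(\sigma)>1\Rightarrow\sigma>1,\qquad\varphi(\sigma)<-1\Rightarrow\sigma<-1,\qquad\varphi(\pm1)=\mp1.\tag{6}$$

**Theorem 1.** *For every $n\ge2$ there are an elementary game with $O(n\log n)$ histories and rational payoffs in $[-1,1]$ of $O(\log n)$ bits, and numbers $t_2>t_1\ge n^{-O(1)}$, with the following property. For the uniform start and all sufficiently small $\|\alpha\|$, on every barrier path the parameter $t$ crosses $[t_2,2t_2]$ at least $3^n$ times before it first reaches $t_1$. In particular, this part of the path has length at least $3^n/n^{O(1)}$.*

**Proof.** Put $c=51n+1$ and $r_k=50n+k$. For $1\le k\le n$, let
$$\varphi_k(\sigma)=c+r_k\,\varphi\bigl((\sigma-c)/r_k\bigr),\qquad f_k(\sigma)=\varphi_k(\sigma)-\sigma.$$
Form $[f_k]\otimes[0]$, writing both functions with four terms so that $\kappa=0$. Join these $n$ circuits by a balanced tree of $\oplus$ gates.

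Let $\sigma_k$ be the first coordinate of the signal of $[f_k]$, and let $\delta$ be a small constant times $1/n$. Every $\delta$-solution satisfies
$$|p_{\rm out}-\varphi_k(\sigma_k)|<\tfrac12\qquad(1\le k\le n).\tag{7}$$
The functions $f_k$ have bounded slopes, and their values and breakpoints are $O(n)$. Hence the circuit is safe for some $L=O(n)$ with $L\ge200n$.

We have $d_0=O(\log n)$, $k_0=2$, and $E=O(n)$, so $W=n^{O(1)}$. Take $\Gamma=X$. It has $O(n\log n)$ histories, and $1/\varepsilon$, $2^D$, and $1/\gamma$ are polynomial in $n$. Only three values of $\lambda$ occur, so the payoffs have $O(\log n)$ bits.

Let $t_1$ and $t_2$ correspond to $\tau=2^{-D-4}\varepsilon$ and $\tau=6n2^{-D}\varepsilon$, respectively. Consider the late interval that ends at the first visit to $t_1$ and starts at the last earlier visit to $\theta/4$. By Lemma 4, $p_{\rm out}>L$ at its start and $p_{\rm out}\le1/2$ at its end. Moreover, (7) holds whenever $p_{\rm out}\le L$.

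Call a subinterval a *$k$-passage* if $p_{\rm out}$ equals $c+r_k+\frac12$ at one end and $c-r_k-\frac12$ at the other, and stays between these values. The late interval contains an $n$-passage.

Traverse a $k$-passage, $k\ge1$, from its upper end. By (6) and (7), $\sigma_k$ starts above $c+r_k$ and ends below $c-r_k$. When $\sigma_k=c+r_k$, we have $p_{\rm out}<c-r_{k-1}-\frac12$. When, later, $\sigma_k=c-r_k$, we have $p_{\rm out}>c+r_{k-1}+\frac12$. Every $k$-passage thus contains three disjoint $(k-1)$-passages, and there are $3^n$ disjoint $0$-passages.

In each $0$-passage, $p_{\rm out}$ takes the values $100n$ and $n+1$. Since $\tau=\omega(h_D)z(h_D)$, Lemma 4 gives $\tau\ge24n2^{-D}\varepsilon$ at the first of these values and $\tau\le6n2^{-D}\varepsilon$ at the second. Hence $t\ge2t_2$ at the first and $t\le t_2$ at the second. ∎

For games with $N$ histories, Theorem 1 gives $2^{\Omega(N/\log N)}$ crossings, and this is nearly the largest possible number. With auxiliary variables for reach probabilities and continuation payoffs, system (1) has $O(N)$ variables and bounded degree. Suppose that its solution set is one-dimensional, as it is for generic $\alpha$. All but finitely many levels of $t$ are then finite sets, and by Milnor's bound [10] each has at most $2^{O(N)}$ points. A path that does not revisit a point can therefore cross an interval at most $2^{O(N)}$ times.

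## 5 The Complexity of the Selected Equilibrium

We use a form of quantified subset sum; compare the subset-sum games of [5]. Given nonnegative rationals $a_1,\ldots,a_n$ and a rational $T$, define for $y\in\{0,1\}^n$
$$\Phi_0(y)\iff\sum_ka_ky_k=T,\qquad\Phi_k(y_{k+1},\ldots,y_n)\iff\neg\exists y_k\ \Phi_{k-1}(y_k,\ldots,y_n).$$

Deciding $\Phi_n$ is PSPACE-hard, by a standard reduction from quantified 3-CNF formulas [12]. A clause holds exactly when its number of true literals plus two new binary variables can equal $3$. Quantify the new variables existentially and innermost, and combine the clause equations using powers of ten. Complement variables to make the coefficients nonnegative. Finally, a variable with coefficient zero turns $\neg\exists$ into $\neg$, so every quantifier prefix can be expressed.

After scaling, we may assume that $\sum_ka_k\le1/4$. We may also fix a rational $\nu\in(0,1]$ such that each subset sum either equals $T$ or differs from it by at least $3\nu$. Below, "poly" refers to the bit length of the instance.

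### 5.1 Programs with Two Registers

We regard a signal $(p,q)$ as two registers $(\xi,\zeta)=(p,p+q)$. A **program** starts from $(x,x)$, where $x$ is its input, and performs a sequence of the following instructions.

- $\mathrm{Add}(e)$ replaces $(\xi,\zeta)$ by $(\xi,\zeta+e(\xi))$.
- $\mathrm{Swap}$ replaces $(\xi,\zeta)$ by $(\zeta,\xi)$.
- $\mathrm{Apply}(G)$ replaces $(\xi,\zeta)$ by $(G(\xi),\zeta)$.
- $\mathrm{Solve}(G)$ replaces $(\xi,\zeta)$ by $(\sigma,\zeta)$, for some $\sigma$ with $G(\sigma)=\xi$.

The functions are continuous and piecewise linear, with rational data. Each $e$ is bounded, and each $G$ is the identity outside a bounded interval.

**Lemma 5.** *From a program of polynomial bit length, one can construct in polynomial time a circuit and a number $S\le2^{\rm poly}$, $S\ge1$, with the following properties. In every $\delta$-solution with $\delta\le2^{-\rm poly}$, both registers remain within $S$ of $x$. If $x\le2S$, the equations of every instruction hold to within $2^{\rm poly}\delta$. If $x\ge-S-2$, all $p_g$ are at least $-2^{\rm poly}$.*

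**Proof.** Start with a constant leaf with $c=0$, and let $x$ be its first coordinate. For a number $R$ chosen below, put $\ell(p)=-(R-p)_+$. For a circuit $A$ and a rational $c$, define
$$T_c(A)=\bigl(A\otimes[(c-\kappa)\ell]\bigr)\oplus[(\kappa-c)\ell],$$
where $\kappa$ is the constant of the displayed $\otimes$ gate. The definition is not circular, because weights do not depend on coefficients. If $A$ has signal $(p,q)$, then $T_c(A)$ has signal
$$\bigl(p+q,\ \kappa q+(c-\kappa)(\ell(p+2q)-\ell(p+q))\bigr).\tag{8}$$
This equals $(p+q,cq)$ if $q=0$ or $p+2|q|\le R$. Its second coordinate is always at most $(2|\kappa|+|c|)|q|$ in absolute value.

We implement $\mathrm{Add}(e)$ by $A\oplus[e]$ and $\mathrm{Swap}$ by $T_{-1}(A)$.

For the other two instructions, write $G(\sigma)=\sigma+f(\sigma)$, and require $R$ to exceed the support of $f$ by $4\sup|f|$. The circuits $C_1=T_{-1/2}([2f])$ and $C_2=T_{-1}([-f])$ then have signals
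$$(\sigma+2f(\sigma),-f(\sigma))\qquad\text{and}\qquad(\sigma-f(\sigma),f(\sigma)),$$
respectively. We implement $\mathrm{Apply}(G)$ and $\mathrm{Solve}(G)$ by
$$C_1\otimes\bigl(A\oplus[(\kappa-1)f]\bigr)\qquad\text{and}\qquad(C_2\otimes A)\oplus[(1-\kappa)f],$$
where each $\kappa$ again belongs to the displayed gate. In the first circuit, $p_A=\sigma$ and the output is $(\sigma+f(\sigma),\,q_A-f(\sigma))$. In the second, $p_A=\sigma+f(\sigma)$ and the output is $(\sigma,\,q_A+f(\sigma))$. These are the required operations.

All coefficients are at most $2^{\rm poly}$ and are independent of $R$. In a $\delta$-solution, these identities therefore hold to within $2^{\rm poly}\delta$. By (8), a swap changes $p$ by $q$ and multiplies $|q|$ by at most $2|\kappa|+1$. The other instructions change the registers by at most $\sup|e|$ or $\sup|f|$. This gives a bound $S$ that does not depend on $R$. We now also require $R\ge7S$, so that every swap is performed correctly when $x\le2S$. The last assertion follows from the corresponding property of the circuits $[f]$. ∎

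The sequence $\mathrm{Add}(e),\mathrm{Swap},\mathrm{Solve}(\varphi),\mathrm{Apply}(G),\mathrm{Swap}$ performs
$$(x,w)\longmapsto(x,G(\sigma)),\qquad\text{where }\varphi(\sigma)=w+e(x).\tag{9}$$
Without $\mathrm{Solve}$, it performs $(x,w)\mapsto(x,G(w+e(x)))$.

### 5.2 Evaluation of a Quantified Formula through Relays

We use two families of relays. The first makes the path enumerate the assignments $y$, and the second evaluates the quantifiers. Write $\operatorname{sat}(x)=\min\{1,x_+\}$ and $\Omega=3n+6$. For $1\le k\le n$, put
$$
\begin{aligned}
e_k(x)&=2\operatorname{sat}(x-3k)-2\operatorname{sat}(-x-3k),\\
\hat e_k(x)&=3\operatorname{sat}(x-3k-2)-3\operatorname{sat}(-x-3k-2),\\
m_k(x)&=\tfrac23\operatorname{sat}(x-3k-1),
\end{aligned}
$$
and put $m_0(x)=\frac23\operatorname{sat}(2-|x|)$.

Our program first subtracts from the second register the projection of $x$ onto $[-\Omega,\Omega]$. This leaves $w_0=0$ when $|x|\le\Omega$. Using (9), it then performs, for $k=1,\ldots,n$,
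$$\varphi(\sigma_k)=w_{k-1}+e_k(x),\qquad w_k=\min\bigl\{\tfrac14,\ (\varphi(\sigma_k)+a_k\operatorname{sat}(2\sigma_k-1))_+\bigr\}.\tag{10}$$
Next it computes $v_0=\frac23\operatorname{sat}(2-|w_n-T|/\nu)$. Writing $\Lambda_k=v_k+m_k(x)$, it performs, for $k=1,\ldots,n$,
$$\varphi(\rho_k)=\Lambda_{k-1}+\hat e_k(x),\qquad v_k=\tfrac23\operatorname{sat}(1-\rho_k).\tag{11}$$
Finally, it computes $2-2\operatorname{sat}(3\Lambda_n-\frac52)$ and adds
$$-1+2\operatorname{sat}(x-3n-3)-2\operatorname{sat}(-x-3n-3).$$

Each function used by $\mathrm{Apply}$ is given by the stated formula on $[-5,5]$, is the identity outside $[-6,6]$, and is linear in between. These functions are nonnegative on $[-5,\infty)$. When $|x|\le\Omega$, their arguments lie in $[-5,5]$.

Let $A$ be the circuit of this program, and let $B$ be a constant leaf with $c=0$ and weight $0$. Our circuit is $A\otimes B$, so that $p_{\rm out}$ reads the final second register. Choose $\delta=2^{-\rm poly}$ so that all accumulated errors are below $\nu/(100n)$, and write $\approx$ for equality to this precision. By Lemma 5, the circuit is safe for some $L=2^{\rm poly}$ with $L\ge\Omega$.

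In a $\delta$-solution with $|x|\le\Omega$, we regard the formulas for $w_k$, $v_k$, and $\Lambda_k$ as definitions. The relay equations in (10) and (11) then hold with $\approx$, and
$$
\begin{aligned}
p_{\rm out}&\approx1-2\operatorname{sat}(3\Lambda_n-\tfrac52)+2\operatorname{sat}(x-3n-3)-2\operatorname{sat}(-x-3n-3),\\
p_B&\approx2p_{\rm out}-x.
\end{aligned}\tag{12}
$$
In a $\delta$-solution with $x\ge\Omega$, we have
$$p_{\rm out}\ge\tfrac12.\tag{13}$$
For $x\le2S$, this holds because each $\mathrm{Apply}$ returns a nonnegative number, up to the error, and the last instruction adds $1$. For $x>2S$, it holds because the registers stay within $S$ of $x$.

Let $y_k=1$ if $\sigma_k>1$, and $y_k=0$ otherwise. Let $I_k=[-3k-3,3k+3]$. A *crossing* of $I_k$ is a period during which $x$ stays in $I_k$ and moves from one endpoint to the other. We call $\Lambda_k$ *quiet* if $\Lambda_k\le2/3$, and *loud* if $\Lambda_k=4/3$.

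**Lemma 6.** *Consider a family of $\delta$-solutions along which all $p_g$ vary continuously, which starts at $x=\Omega$ and satisfies $|x|\le\Omega$. For $0\le k\le n$, the bits $y_{k+1},\ldots,y_n$ are constant while $x$ stays in $I_k$. Moreover:*

*(i) $\Lambda_k$ is quiet unless $x\in I_k$ and $\Phi_k(y_{k+1},\ldots,y_n)$ is true;*

*(ii) during every crossing of $I_k$ with $\Phi_k(y_{k+1},\ldots,y_n)$ true, $\Lambda_k$ is loud at some moment.*

**Proof.** We have $w_{k-1}\in[0,\frac14]$ and $\Lambda_{k-1}\in[0,\frac43]$. For $k\ge1$, relations (6), (10), and (11) give the following facts.

- (a) If $x\ge3k+1$ then $\sigma_k>1$, and if $x\le-3k-1$ then $\sigma_k<-1$.
- (b) If $\sigma_k=1$ then $x<-3k$, and if $\sigma_k=-1$ then $x>3k$.
- (c) If $x\ge3k+3$ then $\rho_k>1$, and if $x\le-3k-3$ then $\rho_k<-1$.
- (d) If $\rho_k=1$ then $x<-3k-2$.

Fact (b) gives the constancy of the bits. We prove (i) and (ii) by induction on $k$.

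For $k=0$, the function $m_0$ vanishes outside $I_0$. On $I_0$, every $e_j$ vanishes, so $\sigma_j\notin[\frac12,1]$ and $\operatorname{sat}(2\sigma_j-1)=y_j$. Hence $w_n$ is within $\nu$ of $\sum_ja_jy_j$. Thus $v_0=2/3$ if $\Phi_0$ is true, and $v_0=0$ otherwise. This gives (i), and (ii) follows at $x=0$. Now let $k\ge1$.

*Proof of (i).* Suppose that $\Lambda_k$ is not quiet at a moment $s$. Then $x>3k+1$ and $\rho_k<1$, so $x\in I_k$ by (c). Initially $\rho_k>1$, so there is a last moment $s'<s$ at which $\rho_k=1$. By (d), $x<-3k-2$ at $s'$.

Let $s''\in(s',s)$ be the last moment at which $x=-3k-1$. On $[s'',s]$ we have $\rho_k<1$, and hence $x\in I_k$. By (a), $\sigma_k$ moves from below $-1$ to above $1$ during this period. By (b), there is a crossing of $I_{k-1}$ before $\sigma_k$ first equals $-1$, and there is another after $\sigma_k$ last equals $1$. The first crossing has $y_k=0$, and the second has $y_k=1$.

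If $\Phi_k$ were false, then $\Phi_{k-1}$ would be true during one of these crossings. By induction, $\Lambda_{k-1}$ would be loud at some moment in it. Since $\hat e_k=0$ on $I_{k-1}$, equation (11) would force $\rho_k>1$, a contradiction.

*Proof of (ii).* Since $\Phi_k$ is true, $\Phi_{k-1}$ is false for both values of $y_k$. By induction, $\Lambda_{k-1}$ is quiet throughout the crossing. By (c), $\rho_k=-1$ at some moment. At that moment $\varphi(\rho_k)=1$, so (11) forces $\hat e_k(x)>0$ and hence $x>3k+2$. Thus $m_k(x)=v_k=2/3$, and $\Lambda_k$ is loud. ∎

### 5.3 Transmission of the Answer to the First Move

At the end of the path, the answer will be the sign of $p_B$. This is an exponentially small change of temperature off the equilibrium path, and it remains to amplify it.

**Theorem 2.** *Given an instance of $\Phi_n$, one can construct in polynomial time an elementary game with rational payoffs in $[-1,1]$ and a first move $X$ with the following property. For the uniform start and all sufficiently small $\|\alpha\|$, every limit point as $t\to0$ of every barrier path satisfies*
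$$\beta(X)\ge0.9\ \text{ if }\Phi_n\text{ is true},\qquad\beta(X)\le0.1\ \text{ if }\Phi_n\text{ is false}.$$
*Hence it is PSPACE-hard to distinguish these two cases for the equilibrium selected by the method.*

**Proof.** Apply Section 3 to the circuit $A\otimes B$, for which $\log W$ is polynomial. With an absolute constant $C'$ determined in Step 3, put
$$K_0=\lceil2(E+1+C'\log(1/\varepsilon))\rceil,\qquad K=20K_0+60,\qquad J=300K.$$

Using Remark 1, replace the corridor of $B$ by $J$ consecutive histories of player 1, numbered from $0$ to $J-1$. In the units of $B$ and before shifting, he receives $0$ if he never stops, and $-P_j$ if he stops at history $j$, where
$$P_j=(3/2)^{j+1}(1+\varepsilon o_B).$$
Build $X$ from the resulting game $M$.

Let $Y$ consist of $K$ consecutive histories of player 1, who receives $-1$ if he stops and $0$ otherwise. In $\Gamma$, player 2 moves first and chooses between $X$ and $Y$. Choose $\gamma$ as in Section 3. The whole construction takes polynomial time.

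Consider the late interval that begins at the last visit to $t=\theta/4$. Write $\pi_X$ and $\pi_Y$ for the probabilities of the two first moves, and put
$$k_X=\frac{\tilde u^2(X)}{z(X)}=\frac{\tilde u^2(M)}{z(M)},\qquad k_Y=\frac{\tilde u^2(Y)}{z(Y)}.$$
Estimate (2) applies to $\pi_X$ with the argument
$$d=\frac{k_X}{\pi_X}-\frac{k_Y}{\pi_Y},\tag{14}$$
and to $\pi_Y$ with the argument $-d$. The conclusions of the following steps hold for all sufficiently small $t$.

**Step 1: $|p_{\rm out}|\le2\delta$.** We have $k_Y=\sum_h\pi(\text{stop at }h)/z(h)$, summed over the $K$ decision histories of $Y$. At each of them, stopping lowers $\tilde u^1$ by an amount between $1-2K\tau$ and $1$. Also $t^2/z(h)\le t^2/\tau\to0$. By (2) and the properties of $\psi$, each term is at most $2$, and it is at least $1/2$ if $z(h)\le0.1$.

Continuation probabilities in $Y$ are at least $1/3$, so these temperatures are at most $3^K\tau/\pi_Y$. It follows that
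$$0\le k_Y\le2K,\qquad\text{and}\qquad k_Y\ge K/2\ \text{ if }\pi_Y\ge10\cdot3^K\tau.\tag{15}$$

In a zero-sum game, $u^1+u^2\ge0$. Hence $\tilde u^2(M)\ge1-2N_M\tau\ge0$, and $k_X\ge0$. If $\pi_X\le1/2$, then $d\ge-4K$, so in all cases $\pi_X\ge\psi(-4K)/2$. Lemma 4(i) now gives $z(h_D)\to0$, and Lemma 4(iii) gives $|p_{\rm out}|\le2\delta$.

**Step 2: the sign of $p_B$.** The input $x$ starts above $L$, and the path supplies a $\delta$-solution whenever $x\le L$ or $p_{\rm out}\le L$. Since $p_{\rm out}\ge-\delta$ throughout the late interval, (12) shows that $x$ never reaches $-3n-4$. By Step 1 and (13), the present point has $x<\Omega$. Apply Lemma 6 from the last earlier moment at which $x=\Omega$.

*Case (1): $\Phi_n$ is true.* There has been no crossing of $I_n$ in this period, because a loud $\Lambda_n$ would give $p_{\rm out}\approx-1$. Thus $x>-3n-3$. By (12) and Step 1, $\Lambda_n$ is not quiet. Hence $x>3n+1$, and $p_B\le-3$.

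*Case (2): $\Phi_n$ is false.* Then $\Lambda_n$ is quiet, and (12) forces $x<-3n-3$. Hence $p_B\ge3$.

**Step 3: amplification.** Let $z_j$ be the temperature, in the units of $B$, at its history $j$. Let $\pi_j$ be the continuation probability there, and put $g_j=P_j/z_j$. Then
$$|\pi_j-\psi(g_j)|\le\theta,\qquad g_{j+1}=\tfrac32\,g_j\pi_j.$$
Before shifting, player 2's value in $B$ is $z_B\Sigma$, where $\Sigma=\sum_jg_j(1-\pi_j)$.

If $\Phi_n$ is true, Step 2 gives $g_0\ge\frac32+\varepsilon$. Since $\psi(\frac32+\varepsilon)-\theta\ge\frac23$, the sequence $g_j$ is nondecreasing. It is also at most $2(3/2)^J$. By (2) and $\tilde u^1\le u^1$,
$$g_j(1-\pi_j)\ge(1-\tfrac\theta4)\,g_j\psi(-g_j)-2t^2g_j\ge\tfrac13,$$
because $g_j\psi(-g_j)\ge\frac32\psi(-\frac32)=\frac12$. Thus $\Sigma\ge J/3$.

If $\Phi_n$ is false, then $g_0\le\frac32-\varepsilon$. Concavity gives $\psi(g)\le\frac23-\frac4{45}(\frac32-g)$ for $g\ge0$, and therefore
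$$g_{j+1}\le g_j\bigl(1-\tfrac1{10}(\tfrac32-g_j)\bigr).$$
While $g_j\ge1$, the gap $\frac32-g_j$ grows by a factor of at least $1.1$ per step. Afterwards, $g_{j+1}\le0.95g_j$. Hence $\Sigma\le\sum_jg_j\le C'\log(1/\varepsilon)$, for an absolute constant $C'$ that does not depend on $J$.

After the shift that makes $u^1(M)=-1$, and before doubling, player 2's value in $B$ is $\frac12+z_B\Sigma$. Her value in $A$ is $E+\frac12$ up to a negligible error. The two children are chosen with probabilities negligibly different from $1/2$, and $z_B-1$ and $z(M)-1$ are negligible. Since $\tilde u^2(M)-u^2(M)\to0$, the number $k_X$ is within a factor of $2$ of $E+1+\Sigma$. Therefore
$$k_X\ge J/6=50K\ \text{ if }\Phi_n\text{ is true},\qquad k_X\le K_0\ \text{ if }\Phi_n\text{ is false}.$$

**Step 4: the first move.** Suppose that $\Phi_n$ is true and $\pi_X\le0.9$. Then (14) and (15) give $d\ge50K-20K\ge30$. Since $\psi(30)\ge29/30$, estimate (2) gives $\pi_X>0.9$, a contradiction.

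Suppose that $\Phi_n$ is false and $\pi_X\ge0.1$. Then $d\le10K_0$, so $\pi_Y\ge\psi(-10K_0)/2$. By (15), $k_Y\ge K/2$, and hence $d\le10K_0-K/2=-30$. Estimate (2) gives $\pi_X<0.1$, a contradiction.

Since $\pi-\beta\to0$ as $t\to0$, the theorem follows. ∎

## 6 Conclusions

For the uniform start and small perturbations, the logarithmic-barrier path of [3] has no polynomial bound on its length, even in elementary games. Unless P = PSPACE, there is also no polynomial-time way to approximate its endpoint in these games. Theorem 1 concerns the path itself, so it does not restrict a numerical routine that jumps between branches. Theorem 2 concerns the limit $t\to0$, rather than a fixed stopping tolerance, and in its games both first moves are optimal.

The weighting by reach probabilities is essential to the reversals. In the subgame-perfect system of [3], the factor $\omega(h|\varpi)$ in (1) is replaced by $1$ for an elementary game. With $\alpha=0$, backward induction then gives exactly one solution with positive probabilities at each level of $t$, so that path is a graph over $t$. Whether similar lower bounds hold for the convex-quadratic-penalty path, or for a randomly chosen starting profile, remains open.

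## References

[1] Adler I, Papadimitriou CH & Rubinstein A (2014) On simplex pivoting rules and complexity theory. Proceedings of IPCO, 13–24.

[2] Allamigeon X, Benchimol P, Gaubert S & Joswig M (2018) Log-barrier interior point methods are not strongly polynomial. SIAM Journal on Applied Algebra and Geometry, 2(1): 140–178.

[3] Cao Y & Dang C (2025) A characterization of Nash equilibrium in behavioral strategies through local sequential rationality. arXiv:2504.00529.

[4] Daskalakis C, Goldberg PW & Papadimitriou CH (2009) The complexity of computing a Nash equilibrium. SIAM Journal on Computing, 39(1): 195–259.

[5] Fearnley J & Jurdziński M (2015) Reachability in two-clock timed automata is PSPACE-complete. Information and Computation, 243: 26–36.

[6] Fearnley J & Savani R (2015) The complexity of the simplex method. Proceedings of STOC, 201–208.

[7] Goldberg PW, Papadimitriou CH & Savani R (2013) The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions. ACM Transactions on Economics and Computation, 1(2): Article 9. arXiv:1006.5352.

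[8] Goodman JE, Pach J & Yap CK (1989) Mountain climbing, ladder moving, and the ring-width of a polygon. American Mathematical Monthly, 96(6): 494–510.

[9] Hou Y (2026) Two sequence-form interior-point differentiable path-following method to compute Nash equilibria. arXiv:2604.12558.

[10] Milnor J (1964) On the Betti numbers of real varieties. Proceedings of the American Mathematical Society, 15(2): 275–280.

[11] Savani R & von Stengel B (2006) Hard-to-solve bimatrix games. Econometrica, 74(2): 397–429.

[12] Stockmeyer LJ & Meyer AR (1973) Word problems requiring exponential time. Proceedings of STOC, 1–9.
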